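\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\bn}{\mathbf n}
\newcommand{\bo}{\mathbf 0}
\newcommand{\bc}{\mathbf c}
\newcommand{\bv}{\mathbf v}
\newcommand{\hZ}{\widehat Z}
\newcommand{\TW}{\mathrm{TW}_{\mathrm{GUE}}}

\begin{document}
\title[Sharp moment conditions for polymers]{Sharp moment conditions for directed polymers in the intermediate disorder regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

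\begin{abstract}
We study directed polymers in $1+1$ dimensions at inverse temperature $\beta=n^{-\alpha}$, $0<\alpha<1/4$. Suppose that the weights are independent, differ from $1$ by $O(\beta)$ in every $L^k$, and have the same first $K\ge2$ moments as the log--Gamma weights. We prove Tracy--Widom GUE fluctuations for $\alpha>2/(9K-1)$, where the previous bound was $2/(3K+11)$. The new exponent is optimal for independent, not necessarily identically distributed, weights: for every smaller $\alpha$ we construct such weights whose limit is a rescaled sum of two independent Tracy--Widom variables. For i.i.d.\ disorder and $\alpha>2/17$ (or $\alpha>1/10$ if the third central moment vanishes), we replace the assumption of exponential moments by a finite moment of order $\frac{10}{3}+\frac{2}{3\alpha}$. This order cannot be lowered without changing the explicit centering.
\end{abstract}
\maketitle

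\section{Introduction}
The free energy of a planar directed polymer is expected to have Tracy--Widom fluctuations for all weights with sufficiently light tails. For the exactly solvable log--Gamma polymer of \cite{Sep12}, this was proved at low temperature in \cite{BCR13}. The intermediate disorder regime, in which the inverse temperature $\beta=n^{-\alpha}$ decays with the system size, was introduced in \cite{AKQ14}, where the crossover at $\alpha=1/4$ was described. Krishnan and Quastel \cite{KQ18} proved the Tracy--Widom limit of the log--Gamma polymer for all $\alpha<1/4$. By Lindeberg replacement, they transferred it to weights which share many moments with the log--Gamma weights.

Ransford \cite{Ran25} showed that two matching moments suffice for $\alpha>1/5$, and predicted that $K$ matching moments suffice for $\alpha>2/(3K+11)$. Agarwal \cite{Aga25} proved this prediction. He deduced the Tracy--Widom limit, with an explicit centering, for i.i.d.\ disorder with exponential moments when $\alpha>2/17$, and when $\alpha>1/10$ if the third moment vanishes. Exponential moments should not be needed. At $\alpha=1/4$, Dey and Zygouras \cite{DZ16} showed that the critical tail exponent is six, and they predicted that polynomial tails are also admissible for $\alpha<1/4$.

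In this work we find the sharp exponent in both results of \cite{Aga25}. We determine how many moments have to match at a given $\alpha$, and how many have to be finite for the limit theorem to hold with its explicit centering.

\subsection{Polymer models}
Let $\bo=(0,0)$, $\bn=(n,n)$ and $\Lambda=\{0,\dots,n\}^2$. For $u\le w$ in the coordinatewise order, let $\Pi_{u,w}$ be the set of up-right paths from $u$ to $w$. Given positive weights $(\omega_v)$, the partition function and the polymer measure are
\[
Z_{u,w}=\sum_{\pi\in\Pi_{u,w}}\prod_{v\in\pi\setminus\{u\}}\omega_v,
\qquad
\Q_{u,w}(\pi)=\frac1{Z_{u,w}}\prod_{v\in\pi\setminus\{u\}}\omega_v .
\]
We write $Z_n$ and $\Q_n$ when $(u,w)=(\bo,\bn)$, and $\Q_{u,w}(v)$ for the probability that the path visits $v$. Including the weight at the origin would not affect any of our theorems. Throughout, $\alpha\in(0,1/4)$ is fixed and
\begin{equation}\label{eq:scales}
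\beta=n^{-\alpha},\qquad N=n\beta^4,\qquad p=\frac{10}3+\frac2{3\alpha}>6,\qquad s=N^{1/3}=n\beta^{p-2}.
\end{equation}
Thus $s$ is the scale of the fluctuations.

\begin{assumption}\label{ass}
The weights $\omega_v=\omega_v(\beta)$ are independent and positive, and $\E\omega_v=1$. For each $k\ge2$ there is $C_k$ such that $\E|\omega_v-1|^k\le C_k\beta^k$ for all $v$ and all large $n$.
\end{assumption}

These are the first three of the five conditions in \cite{Aga25}. They hold for the log--Gamma weights $\gamma_v=(\theta-1)/X_v$, where the $X_v$ are i.i.d.\ $\mathrm{Gamma}(\theta,1)$ and $\theta\beta^2\to\sigma^{-2}\in(0,\infty)$. With $\Psi$ the digamma function, we put
\[
f=\log(\theta-1)-\Psi(\theta/2).
\]

Our first result shows that higher moments need to match much less accurately than lower ones.

\begin{theorem}\label{thm:match}
Let $\omega$ and $\omega'$ satisfy Assumption \ref{ass}. Suppose that, for some $\varepsilon>0$,
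\begin{equation}\label{eq:match}
\Delta_k:=\max_{v\in\Lambda}\big|\E(\omega_v-1)^k-\E(\omega'_v-1)^k\big|=O(\beta^{p-2k+\varepsilon})
\quad\text{for all integers }2\le k\le p/3 .
\end{equation}
Then for every real sequence $(a_n)$ and every distribution $F$ on $\mathbb R$,
\[
\frac{\log Z_n-a_n}{s}\xrightarrow{d}F
\qquad\text{if and only if}\qquad
\frac{\log Z'_n-a_n}{s}\xrightarrow{d}F .
\]
In particular, if every $\omega_v$ has the same first $K\ge2$ moments as $\gamma_v$ and $\alpha>2/(9K-1)$, then $(\log Z_n-2nf)/(4\sigma^4\beta^4n)^{1/3}\xrightarrow{d}\TW$.
\end{theorem}

The comparison theorem of \cite{Aga25} is a special case. Its hypotheses give $\Delta_2=0$ and $\Delta_k=O(\beta^{K+1})$ for $k\ge3$, and its condition $\alpha>2/(3K+11)$ reads $K+1>p-6$. Under exact matching with $K=2,3,4$, the thresholds $2/17$, $1/10$, $2/23$ become $2/17$, $1/13$, $2/35$. These cannot be lowered, even if the centering and the scaling are changed.

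\begin{theorem}\label{thm:sharp}
Let $K\ge2$ and $0<\alpha<2/(9K-1)$. There are weights satisfying Assumption \ref{ass}, each with the same first $K$ moments as $\gamma_v$, for which
\[
\frac{\log Z_n-2nf}{(4\sigma^4\beta^4n)^{1/3}}\xrightarrow{d}2^{-1/3}(\chi_1+\chi_2),
\]
where $\chi_1,\chi_2$ are independent with law $\TW$. No centering and scaling of this free energy converges to $\TW$.
\end{theorem}

The example uses two different marginal laws, so it does not contradict the universality conjecture for i.i.d.\ weights. We do not treat the boundary value $\alpha=2/(9K-1)$.

Our last result removes the exponential moments from the limit theorem of \cite{Aga25}. The weights may now have infinite mean.

\begin{theorem}\label{thm:TW}
Let $(\xi_v)$ be i.i.d.\ with mean zero, variance $\sigma^2>0$ and $\E|\xi|^{p-1}<\infty$. Assume that $\alpha\in(2/17,1/4)$, or that $\alpha\in(1/10,1/4)$ and $\E\xi^3=0$. Define
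\[
\phi(t)=\sum_{0\le k\le p-2}\frac{\E\xi^k}{k!}t^k,\qquad
\theta=2+\frac{\phi(\beta)^2}{\phi(2\beta)-\phi(\beta)^2},\qquad
a_n=2n\big(\log\phi(\beta)+f\big).
\]
Let $Z_n^\beta$ be the partition function for the weights $e^{\beta\xi_v}$, and $H_n=(\log Z_n^\beta-a_n)/(4\sigma^4\beta^4n)^{1/3}$.
\begin{enumerate}
\item[(i)] If $\E\xi_+^p<\infty$, then $H_n\xrightarrow{d}\TW$.
\item[(ii)] If $\E\xi_+^q=\infty$ for some $q<p$, then $H_n\to+\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}

So nine moments suffice on all of $(2/17,1/4)$, and the order $p$ tends to the critical value six of \cite{DZ16} as $\alpha\uparrow1/4$. When $\xi$ has exponential moments, $a_n$ agrees with the centering of \cite{Aga25} up to $o(s)$. Part (ii) concerns this centering only, and does not rule out a Tracy--Widom limit around a different one.

The proofs rest on two complementary estimates. Proposition \ref{prop:marg} shows that away from the endpoints no vertex has polymer mass much larger than $\beta^2$. It uses the observation of \cite{Ran25} that the disorder is weak below the time scale $\beta^{-4}$, and a multiscale control of slopes in the spirit of \cite{Aga25,BSS19}. Proposition \ref{prop:loc} shows that, up to logarithms, only $\beta^{-2}$ vertices of an antidiagonal carry appreciable mass. It requires a stationary log--Gamma environment on one side of the antidiagonal, but allows arbitrary independent weights on the other. This lets us change the environment one antidiagonal at a time, even by heavy-tailed amounts.

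\subsection*{Notation}
For $v=(i,j)$, let $t(v)=i+j$ and $x(v)=j-i$, and put $\cL_t=\{v:t(v)=t\}$. We write $u<w$ if $u\le w$ and $u\ne w$. Such a pair has \emph{duration} $m=t(w-u)$ and \emph{slope} $\rho=x(w-u)/m$. Positive constants $c,C$ do not depend on $n$ and may vary between occurrences, and $n$ is always large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $X_n=o_\PP(s)$ if $X_n/s\to0$ in probability, and $X_n=O_\PP(s)$ if $X_n/s$ is tight. For a function $V$ on the vertices, $Z_{u,w}[V]$ and $\Q_{u,w}[V]$ refer to the weights $\omega_ve^{V_v}$.

\section{Marginals of the polymer measure}\label{s:marg}
To cover truncated heavy-tailed weights, we weaken Assumption \ref{ass} in this section. The weights are independent and positive with mean one, and for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:weak}
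\E|\omega_v-1|^k\le C_k\beta^{2+\kappa(k-2)}\qquad(k\ge2).
\end{equation}
Fix $\delta\in(0,\alpha)$ and let $L=\lfloor\beta^{-4}n^{-\delta}\rfloor$. All estimates are uniform over weights satisfying \eqref{eq:weak} with given constants.

Let $h(\rho)=-\sum_\pm\frac{1\pm\rho}2\log\frac{1\pm\rho}2$, so that $h(0)=\log 2$ and $h''\le-1$. Stirling's formula gives
\begin{equation}\label{eq:stirling}
|\Pi_{u,w}|\le e^{mh(\rho)},\qquad\text{and}\qquad
|\Pi_{u,w}|\asymp m^{-1/2}e^{mh(\rho)}\quad\text{if }|\rho|\le7/8 .
\end{equation}
Put $W_{u,w}=Z_{u,w}/|\Pi_{u,w}|$. Let $\cG$ be the event that, for all $u<w$ in $\Lambda$,
\[
W_{u,w}\le e^{\log^2n},\qquad\text{and}\qquad
\tfrac12\le W_{u,w}\le2\quad\text{if }m\le8L\text{ and }|\rho|\le7/8 .
\]

\begin{lemma}\label{lem:G}
The event $\cG$ holds w.o.p.
\end{lemma}
\begin{proof}
The first bound follows from Markov's inequality, since $\E W_{u,w}=1$. For the second, translate $u$ to $\bo$ and fix $|\rho|\le7/8$. Let $P(v)$ be the probability that the up-right random walk with mean slope $\rho$ visits $v$. Then $P(v)\le Ct(v)^{-1/2}$, and $P$ sums to one on each antidiagonal. Put $Y_v=P(v)W_{\bo,v}/\omega_v$, which depends only on weights at times before $t(v)$. Telescoping the product along each path gives
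\[
Y_w=P(w)+\sum_{\bo<v<w}Y_v\,(\omega_v-1)\,P(w-v).
\]
Listed in order of time, the summands are martingale differences. Fix $k\ge4$ and let $M=\max_{1\le t(v)\le8L}t(v)^{1/2}\|Y_v\|_k<\infty$. For $m=t(w)\le8L$, the Burkholder--Rosenthal and Minkowski inequalities give
\begin{align*}
\|Y_w-P(w)\|_k
&\le C_kM\Big(\beta^2\sum_{t=1}^{m-1}t^{-1}(m-t)^{-1/2}\Big)^{1/2}\\
&\quad+C_kM\Big(\beta^{2+\kappa(k-2)}\sum_{t=1}^{m-1}t^{-k/2}(m-t)^{-(k-1)/2}\Big)^{1/k}.
\end{align*}
The two sums are at most $Cm^{-1/2}\log n$ and $C_km^{-(k-1)/2}$. Since $\beta^2\sqrt m\le Cn^{-\delta/2}$, the right side is at most $C_kMm^{-1/2}n^{-c}$, with $c>0$ independent of $k$. Hence $M\le C+C_kn^{-c}M$, and so $M\le 2C$.

If $w$ has slope exactly $\rho$, then $P(w)\ge cm^{-1/2}$ by \eqref{eq:stirling}. Therefore $\|W_{\bo,w}/\omega_w-1\|_k\le C_kn^{-c}$. By \eqref{eq:weak}, the same bound holds for $\|\omega_w-1\|_k$. Markov's inequality with large $k$ and a union bound finish the proof.
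\end{proof}

On $\cG$ we also have
\begin{equation}\label{eq:lower}
W_{u,w}\ge\exp\big(-C(m/L)\log n\big)\qquad\text{if }m\ge L\text{ and }|\rho|\le3/4 .
\end{equation}
To see this, force the path through lattice points closest to the segment from $u$ to $w$, at time spacings in $[L,2L]$. A piece of duration $m_i$ has slope $\rho+O(1/L)$. By \eqref{eq:stirling}, its partition function is at least $cL^{-1/2}e^{m_ih(\rho)}$, and \eqref{eq:lower} follows by multiplication.

\begin{proposition}\label{prop:marg}
On $\cG$, for all $u<v<w$ in $\Lambda$ such that $(u,w)$ has slope $|\rho|\le1/2$,
\[
\Q_{u,w}(v)\le\frac{\log^2n}{\sqrt{\min(d,L)}},\qquad d=\min\{t(v-u),t(w-v)\}.
\]
\end{proposition}
\begin{proof}
First let $|\rho|\le3/4$. Let $m_1,m_2$ and $\rho_1,\rho_2$ be the durations and slopes of $(u,v)$ and $(v,w)$. Since $h''\le-1$,
\begin{equation}\label{eq:mid}
\Q_{u,w}(v)=\frac{|\Pi_{u,v}||\Pi_{v,w}|}{|\Pi_{u,w}|}\,\frac{W_{u,v}W_{v,w}}{W_{u,w}}
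\le\frac{C\sqrt n}{W_{u,w}}\exp\Big(2\log^2n-\frac12\sum_{i=1}^2m_i(\rho_i-\rho)^2\Big).
\end{equation}

Suppose that $m\le8L$. We claim that
\begin{equation}\label{eq:short}
\Q_{u,w}(v)\le d^{-1/2}\log^{3/2}n .
\end{equation}
This is trivial if $d\le\log^3n$. If $|\rho_1|,|\rho_2|\le7/8$, the equality in \eqref{eq:mid} and \eqref{eq:stirling} give the bound $Cd^{-1/2}$. In the remaining case some $|\rho_i-\rho|$ exceeds $1/8$, and \eqref{eq:mid} gives $C\sqrt n\,e^{2\log^2n-d/128}\le1/n$.

Suppose next that $m>8L$, and cut the path at a fixed time which leaves two pieces of duration at least $m/4$. By \eqref{eq:lower} and \eqref{eq:mid}, the probability that one of them has slope outside $[\rho-L^{-1/4},\rho+L^{-1/4}]$ is at most
\[
Cn^{3/2}\exp\Big(2\log^2n+C\frac mL\log n-\frac m{8\sqrt L}\Big)\le n^{-2}.
\]
We cut at time $t(u)+\lceil m/4\rceil$ if $m_1\ge m_2$, and at time $t(w)-\lceil m/4\rceil$ otherwise. The cut is then at time distance at least $L$ from $v$. Given the cut point, the piece containing the time $t(v)$ is again a polymer, of duration at most $3m/4$.

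Now start from $|\rho|\le1/2$, and repeat this step until the duration is at most $8L$. This takes $O(\log n)$ steps and does not change $\min(d,L)$. Outside an event of probability $O(n^{-2}\log n)$, all slopes encountered lie in $[-3/4,3/4]$. Applying \eqref{eq:short} to the last piece completes the proof.
\end{proof}

The marginals sum to one on each antidiagonal, so the sum of their $k$th powers there is at most the $(k-1)$th power of their maximum. Thus, on $\cG$ and for $|\rho|\le1/2$,
\begin{equation}\label{eq:overlap}
\sum_{u<v\le w}\Q_{u,w}(v)^k\le C_k(\log n)^{2k}\big(1+mL^{-(k-1)/2}\big).
\end{equation}
This holds for every $k\ge3$, and also for $k=2$ when $m\ge L$.

We record one more consequence of $\cG$. A \emph{chain} is a sequence $\bv=(\bo=v_0<v_1<\dots<v_{J+1}=\bn)$, and its \emph{cost} is
\[
\cE(\bv)=\sum_{i=1}^{J+1}\frac{x(v_i-v_{i-1})^2}{t(v_i-v_{i-1})}.
\]
By \eqref{eq:stirling}, \eqref{eq:lower} and $h(\rho)\le\log2-\rho^2/2$, on $\cG$ every chain satisfies
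\begin{equation}\label{eq:chain}
\frac1{Z_n}\prod_{i=1}^{J+1}Z_{v_{i-1},v_i}\le\exp\Big(\Big(J+\frac{Cn}L\Big)\log^2n-\frac{\cE(\bv)}2\Big).
\end{equation}

\section{Fluctuations of the log--Gamma polymer}\label{s:lg}
In this section the weights are $(\gamma_v)$. We use two published results. The first is stated in our normalization, which changes the centered free energy by $O_\PP(\log n)$.

\begin{theorem}[{\cite[Theorem 2.1]{KQ18}}]\label{thm:KQ}
If $m=m_n$ satisfies $m\beta^4\ge n^c$ for some $c>0$, then
\[
\frac{\log Z_{\bo,(m,m)}-2mf}{(4\sigma^4\beta^4m)^{1/3}}\xrightarrow{d}\TW .
\]
\end{theorem}

For the second, let $o=(-1,-1)$. Add independent weights with law $(\theta-1)/\mathrm{Gamma}(a,1)$ at the vertices $(i,-1)$, $i\ge0$, and with law $(\theta-1)/\mathrm{Gamma}(b,1)$ at the vertices $(-1,j)$, $j\ge0$. We couple these boundary weights so that they decrease in $a$ and $b$. Put $\hZ^{a,b}(v)=Z_{o,v}$, and split it as $\hZ^a_\rightarrow(v)+\hZ^b_\uparrow(v)$ according to the first step. We abbreviate $\hZ=\hZ^{\theta/2,\theta/2}$.

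\begin{theorem}[{\cite[Theorem 3.3]{Sep12}}]\label{thm:burke}
If $a+b=\theta$, the ratios $\hZ^{a,b}(v)/\hZ^{a,b}(u)$ over the edges $u<v$ of any down-right path are independent. A horizontal ratio has law $(\theta-1)/\mathrm{Gamma}(a,1)$, and a vertical ratio has law $(\theta-1)/\mathrm{Gamma}(b,1)$.
\end{theorem}

In particular, $\log\hZ^{a,b}$ is then a random walk along each antidiagonal. Note also that for all $a,b$ and $v\ge\bo$,
\begin{equation}\label{eq:dom}
\hZ^{a,b}(v)\ge\hZ^{a,b}(\bo)\,Z_{\bo,v},
\end{equation}
and the two factors are independent. For the parameters used below, $\hZ^{a,b}(\bo)\ge1$ with probability tending to one.

\subsection{Tails and continuity}
The arguments of this subsection are standard, and we include them because we need uniformity in $\theta$. The identity behind the next lemma is due to Rains \cite{Rai00} and Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS20} for last passage percolation; see \cite{LS22} for polymers.

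\begin{lemma}\label{lem:EJS}
Let $|q|\le1$, $|z|\le1/2$, $a=\frac12(\theta(1-z)+q)$ and $b=\frac12(\theta(1+z)+q)$. For $v\ge\bo$ and $m=t(v)+2$,
\[
\log\E\,\hZ^{a,b}(v)^q=q\big[mf-c_\theta z\,x(v)+me_z\big]+O(m\beta^4|q|^3),
\]
where $cz^2\le e_z\le Cz^2$ and $c_\theta=\frac\theta2\Psi'(\frac\theta2)\to1$.
\end{lemma}
\begin{proof}
Write $v=o+(i,j)$. The law of a boundary weight with parameter $a$ has density $y\mapsto((\theta-1)/y)^q\,\Gamma(a-q)/\Gamma(a)$ with respect to the law with parameter $a-q=\theta-b$. Make this change of measure for the first $i$ horizontal boundary weights. Their product is $Z_{o,o+(i,0)}$, so it remains to take the $q$th moment of a product of $j$ vertical ratios. Theorem \ref{thm:burke} gives
\[
\E\,\hZ^{a,b}(v)^q=(\theta-1)^{qm}\Big(\frac{\Gamma(a-q)}{\Gamma(a)}\Big)^i\Big(\frac{\Gamma(b-q)}{\Gamma(b)}\Big)^j .
\]
We have $-\Psi''\asymp\theta^{-2}\asymp\beta^4$ on $[\theta/5,\theta]$. By the midpoint rule, the logarithm of the right side is
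\[
q\big[m\log(\theta-1)-i\Psi(\tfrac\theta2(1-z))-j\Psi(\tfrac\theta2(1+z))\big]+O(m\beta^4|q|^3).
\]
Now expand to second order in $z$.
\end{proof}

\begin{corollary}\label{cor:mom}
For $u<w$ of duration $m$ and $0<q\le1$,
\begin{equation}\label{eq:p2p}
\E Z_{u,w}^q\le C\exp\big(q[mf-c\,x(w-u)^2/m]+Cm\beta^4q^3\big).
\end{equation}
For $v=(i,i)\in\Lambda$ and $0<q\le2/s$,
\begin{equation}\label{eq:stat}
\E\,\hZ(v)^q\le Ce^{2ifq}.
\end{equation}
\end{corollary}
\begin{proof}
For \eqref{eq:p2p}, translate $u$ to $\bo$, use \eqref{eq:dom}, and let $z$ be a small constant times the slope. For \eqref{eq:stat}, note that $\hZ\le\hZ^{\theta/2,\theta/2+q}+\hZ^{\theta/2+q,\theta/2}$, and take $z=\pm q/\theta$.
\end{proof}

The next lemma uses comparison with a stationary profile, as in \cite{CP15}.

\begin{lemma}\label{lem:cont}
Let $\bc=(i,i)$ with $n/3\le i\le n$, and let $R=O(\beta^{-2}s^2n^{-\varepsilon})$ for some $\varepsilon>0$. Then
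\[
\max\{\log Z_{\bo,u}:u\in\cL_{2i},\ |x(u)|\le R\}=\log Z_{\bo,\bc}+o_\PP(s).
\]
\end{lemma}
\begin{proof}
By symmetry it suffices to consider $x(u)\le0$. Let $q=1/s$, $z=\beta^2s^{-1}\log n$, $a=\theta(1-z)/2$ and $b=\theta(1+z)/2$. Then $b-q\ge\theta/2$ and $nz^2=s\log^2n$. Lemma \ref{lem:EJS}, applied with $(-q,z-q/\theta)$ in place of $(q,z)$, gives
\[
\E\,\hZ^{a,b-q}(\bc)^{-q}\le Ce^{-2ifq-c\log^2n}.
\]
Together with \eqref{eq:stat}, this shows that with probability tending to one,
\[
\hZ^{a,b-q}(\bc)\ge e^{2if+2s\log n},\qquad
\hZ^b_\uparrow(\bc)\le\hZ^{b-q}_\uparrow(\bc)\le\hZ(\bc)\le e^{2if+s\log n}.
\]
On this event $\hZ^a_\rightarrow(\bc)\ge\frac12\hZ^{a,b}(\bc)$.

A path from $\bo$ to $u$ meets every path from $(k,0)$ to $\bc$, for $k\ge0$. Exchanging their parts after the first meeting gives $Z_{\bo,u}Z_{(k,0),\bc}\le Z_{\bo,\bc}Z_{(k,0),u}$. The function $\hZ^a_\rightarrow(\cdot)$ is a positive combination of the functions $Z_{(k,0),\cdot}$, so
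\[
\frac{Z_{\bo,u}}{Z_{\bo,\bc}}\le\frac{\hZ^a_\rightarrow(u)}{\hZ^a_\rightarrow(\bc)}\le2\,\frac{\hZ^{a,b}(u)}{\hZ^{a,b}(\bc)} .
\]
By Theorem \ref{thm:burke}, the logarithm of the last ratio is a random walk whose steps have mean $O(z)$ and variance $O(\beta^2)$. Its maximum over $R$ steps is $O_\PP(zR+\beta\sqrt R)=o_\PP(s)$.
\end{proof}

\subsection{Vertices of appreciable mass}
For $1\le t\le2n$, let $I_t=\{v\in\cL_t:o\le v\le\bn\}$.

\begin{proposition}\label{prop:loc}
Let $(B_v)_{v\in I_t}$ be any positive random vector independent of $(\hZ(v))_{v\in I_t}$, and put $\mu_v=\hZ(v)B_v/\sum_{u\in I_t}\hZ(u)B_u$. For all $r\ge1$,
\[
\E\,\#\{v\in I_t:\mu_v\ge e^{-r}\}\le C\beta^{-2}r^2\log n,
\]
where $C$ does not depend on $t$, $r$ or the law of $B$.
\end{proposition}
\begin{proof}
Condition on $B$, and identify $I_t$ with an interval of integers. By Theorem \ref{thm:burke}, the increments of $\log\hZ$ along $I_t$ are i.i.d.\ with density $e^{-H(y)}\propto\cosh(y/2)^{-\theta}$. They determine $\mu$. Put $k=\log n$. Since $H''\le\theta/4$, for every $\epsilon\in\mathbb R$,
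\[
kH(y-\epsilon)-(k-1)H(y)\ge H(y-k\epsilon)-\theta k^2\epsilon^2/8 .
\]
Hence, if the increments are shifted by constants $\epsilon_j$, the density of the new law with respect to the old one has $L^k$ norm at most $\exp(\theta k\sum_j\epsilon_j^2/8)$.

Let $\ell=\lceil\theta r^2k\rceil$. For a fixed $v$, add the tent function $u\mapsto2r(1-|u-v|/\ell)_+$ to $\log\hZ$. Here $\sum_j\epsilon_j^2\le8r^2/\ell$, so the $L^k$ norm is at most $e$. Let $F_v$ be the event that the almost surely unique maximizer of $\mu$ is at distance less than $\ell$ from $v$. If $\mu_v\ge e^{-r}$ before the tent is added, then $F_v$ occurs afterwards. H\"older's inequality therefore gives
\[
\PP(\mu_v\ge e^{-r})\le e\,\PP(F_v)^{1-1/k}.
\]
Since $\sum_v\PP(F_v)\le2\ell$, the sum of the right side over $v$ is at most $2e\ell\,|I_t|^{1/k}\le C\ell$.
\end{proof}

\section{Proof of Main Theorems}

\subsection{Moment matching}
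We begin with a form of the Lindeberg argument of \cite{KQ18,Ran25} which keeps the different orders apart. Let $\omega,\omega'$ be as in Section \ref{s:marg}. For $\tau\in[0,1]$, let $\omega^\tau_v$ equal $\omega'_v$ with probability $\tau$ and $\omega_v$ otherwise, independently over $v$. These weights also satisfy \eqref{eq:weak}. Denote their polymer measure by $\Q_n^\tau$. Given $K\ge2$, put
\[
D_k=\Delta_k\quad(2\le k\le K),\qquad
D_{K+1}=\max_v\E\big(|\omega_v-1|^{K+1}+|\omega'_v-1|^{K+1}\big).
\]

\begin{lemma}\label{lem:lind}
Let $\varphi$ be smooth and bounded, with bounded derivatives. Uniformly over $a\in\mathbb R$ and deterministic functions $V$,
\begin{multline*}
\Big|\E\varphi\Big(\frac{\log Z_n[V]-a}s\Big)-\E\varphi\Big(\frac{\log Z'_n[V]-a}s\Big)\Big|\\
\le\frac Cn+\frac Cs\sum_{k=2}^{K+1}D_k\sup_\tau\E\sum_{v\ne\bo}\Q^\tau_n[V](v)^k .
\end{multline*}
\end{lemma}
\begin{proof}
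The derivative in $\tau$ of the corresponding expectation for $\omega^\tau$ is
\[
\sum_{v\ne\bo}\E\big[F_v(\omega'_v-1)-F_v(\omega_v-1)\big],\qquad
F_v(\eta)=\varphi\Big(\frac{A_v+\log(1+\mu_v\eta)-a}s\Big).
\]
Here $A_v$ and $\mu_v\in[0,1]$ are the free energy and the marginal at $v$ when $\omega^\tau_v$ is replaced by $1$. They are independent of the weights at $v$.

For $|\eta|\le1/2$ and $k\ge1$ we have $|F_v^{(k)}(\eta)|\le C_k\mu_v^k/s$. Expand $F_v$ at zero to order $K$. The terms of order zero and one cancel, and the term of order $k$ contributes at most $CD_k\E\mu_v^k/s$. On $|\eta|\le1/2$, the remainder contributes at most $CD_{K+1}\E\mu_v^{K+1}/s$. On $|\eta|>1/2$ it is bounded by $C|\eta|^K$, because $\varphi$ is bounded, and it contributes $O(n^{-3})$ by \eqref{eq:weak}.

Finally, $\Q_n^\tau[V](v)\ge\mu_v/2$ on the event $\{\omega^\tau_v\ge1/2\}$. This event is independent of $\mu_v$ and has probability at least $1/2$. Hence $\E\mu_v^k\le2^{k+1}\E\,\Q^\tau_n[V](v)^k$.
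\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:match}]
Apply Lemma \ref{lem:lind} with $V=0$ and $K=\lfloor p/3\rfloor$. We have $D_{K+1}=O(\beta^{K+1})$ and $3(K+1)>p$. After decreasing $\varepsilon$, it follows that $D_k\le C\min(1,\beta^{p-2k+\varepsilon})$ for $2\le k\le K+1$. By Lemma \ref{lem:G}, \eqref{eq:overlap} and $s=n\beta^{p-2}$, the total error is at most
\[
\frac Cn+\frac{C(\log n)^{2K+2}}s\sum_{k=2}^{K+1}D_k\big(1+n^{1+\delta K}\beta^{2k-2}\big)
\le C(\log n)^{2K+2}\big(s^{-1}+\beta^\varepsilon n^{\delta K}\big).
\]
This tends to zero if $\delta$ is small, which proves the equivalence.

For the last assertion, the condition $\alpha>2/(9K-1)$ is the same as $K+1>p/3$. So \eqref{eq:match} holds with $\omega'=\gamma$, and Theorem \ref{thm:KQ} applies.
\end{proof}

\subsection{Optimality of the threshold}
Fix $K\ge2$ and $\alpha<2/(9K-1)$, so that $3K+3<p$. We shall change the $(K+1)$th moment in a thin strip, so as to repel the polymer, and leave a narrow gate unchanged.

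By Stirling's formula, the density of $\gamma$ is at least $c/\beta$ on $[1,1+(K+2)\beta]$. For a small constant $c_0>0$, we may thus define the law of a weight $\gamma^*$ by adding to this density the function
\[
\frac{c_0}\beta\sum_{j=0}^{K+1}(-1)^j\binom{K+1}j\mathbf 1_{[1+j\beta,\,1+(j+1)\beta)} .
\]
By the mean value theorem for finite differences, for every smooth $\varphi$ there is $y\in[1,2]$ with
\[
\E\varphi(\gamma^*)-\E\varphi(\gamma)=c_0(-\beta)^{K+1}\varphi^{(K+1)}(y).
\]
So $\gamma^*$ has the same first $K$ moments as $\gamma$. It also satisfies Assumption \ref{ass}, since the two laws differ only within distance $O(\beta)$ of $1$. For $A\ge0$, $B>0$ and $0<q\le1/2$, the same formula gives
\begin{equation}\label{eq:drop}
\E(A+B\gamma^*)^q-\E(A+B\gamma)^q\le-cq\beta^{K+1}B^{K+1}(A+B)^{q-K-1}\le0 .
\end{equation}
Partition functions are affine in each weight. Hence, for $q\le1/2$, Corollary \ref{cor:mom} remains valid when any of the $\gamma_v$ are replaced by independent copies $\gamma^*_v$ of $\gamma^*$.

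Choose $\delta>0$ with $n^{2\delta}\le\min(s,\beta^{3K+3-p})$, and set
\[
T=2\lfloor n^{1-\delta}\rfloor,\qquad t_1=2\lceil n/2\rceil,\qquad t_2=t_1+T,\qquad R=\beta^{-2}s^2n^{-\delta/4}.
\]
Note that $R^2/T\ge sn^{\delta/2}/2$. The strip and the gate are
\[
S=\{v\in\Lambda:t_1<t(v)\le t_2\},\qquad S_0=\{v\in S:|x(v)|\le R\}.
\]

\begin{lemma}\label{lem:wall}
Let $Z_n^*$ be the partition function with weights $\gamma^*_v$ on all of $S$ and $\gamma_v$ elsewhere. Then $(\log Z^*_n-2nf)/s\to-\infty$ in probability.
\end{lemma}
\begin{proof}
Let $q=1/s$. For $t_1\le t\le t_2$, let $\hZ_t$ be the value of $\hZ(\bn)$ after $\gamma_v$ is replaced by $\gamma^*_v$ for $t<t(v)\le t_2$. Put $M_t=e^{-2nfq}\,\E\hZ_t^q$. By \eqref{eq:stat}, $M_{t_2}\le C$. By \eqref{eq:dom}, it suffices to prove that $M_{t_1}\to0$.

Fix $t_1<t\le t_2$. Since $t>n$, the set $I_t$ contains no boundary vertex. We may therefore write
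\[
\hZ_t=\sum_{v\in I_t}U_v\gamma_v,\qquad \hZ_{t-1}=\sum_{v\in I_t}U_v\gamma^*_v,
\]
with $(U_v)$ independent of the weights on $I_t$. Let $U=\sum_vU_v$. Condition on $(U_v)$ and replace the weights on $I_t$ one at a time. At the vertex $v$ we use \eqref{eq:drop} with $B=U_v$. The conditional mean of $A+B$ is $U$, so Jensen's inequality gives
\begin{equation}\label{eq:row}
\E\hZ_{t-1}^q\le\E\hZ_t^q-cq\beta^{K+1}\,\E\Big[U^q\sum_{v\in I_t}(U_v/U)^{K+1}\Big].
\end{equation}

In $\hZ_t$ the weights up to time $t$ are unchanged, so Proposition \ref{prop:loc} applies to $\mu_v=U_v\gamma_v/\hZ_t$. With probability $1-O(1/\log n)$, at most $\beta^{-2}\log^4n$ vertices have $\mu_v\ge n^{-2}$. These vertices carry at least half of the mass. Also, w.o.p.\ all $\gamma_v$ lie in $[1/2,2]$, and then $U_v/U\ge\mu_v/4$. By H\"older's inequality, with probability $1-O(1/\log n)$,
\[
\sum_{v\in I_t}(U_v/U)^{K+1}\ge c\beta^{2K}(\log n)^{-4K}.
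\]
Jensen's inequality gives $\E U^q\ge\E\hZ_t^q$. Given $(U_v)$, we have $\hZ_t\ge U/2$ with probability at least $1/2$, so $\E U^{2q}\le C\,\E\hZ_t^{2q}\le Ce^{4nfq}$. Applying the Cauchy--Schwarz inequality on the exceptional event, we obtain from \eqref{eq:row} that
\[
M_{t-1}\le(1-\eta)M_t+C\eta(\log n)^{-1/2},\qquad \eta=cs^{-1}\beta^{3K+1}(\log n)^{-4K}.
\]
Thus $M_{t_1}\le Ce^{-\eta T}+C(\log n)^{-1/2}$. Finally, $\eta T\ge c\beta^{3K+3-p}n^{-\delta}(\log n)^{-4K}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\omega_v=\gamma_v^*$ on $S\setminus S_0$, and $\omega_v=\gamma_v$ elsewhere. Let $\bc_j=(t_j/2,t_j/2)$ and
\[
X_n=\log Z_{\bo,\bc_1}+Tf+\log Z_{\bc_2,\bn}.
\]
The two terms are independent log--Gamma free energies on squares of side $(1+o(1))n/2$. By Theorem \ref{thm:KQ}, $(X_n-2nf)/(4\sigma^4N)^{1/3}$ converges in law to $2^{-1/3}(\chi_1+\chi_2)$. We shall show that $\log Z_n=X_n+o_\PP(s)$.

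Apply \eqref{eq:p2p} with $q=n^{\delta/3}/s$. By Markov's inequality, w.o.p.\ all pairs in $\Lambda$ of duration $m\le T$ satisfy
\[
\log Z_{u,w}\le mf-c\,x(w-u)^2/T+sn^{-\delta/3}\log^2n .
\]
Hence, w.o.p., for all $u\le v\le w$ in $\Lambda$ with $u\in\cL_{t_1}$ and $w\in\cL_{t_2}$,
\begin{equation}\label{eq:cross}
\log(Z_{u,v}Z_{v,w})\le
\begin{cases}
Tf+o(s)&\text{always},\\
Tf-csn^{\delta/2}&\text{if }\max(|x(v-u)|,|x(w-v)|)\ge R .
\end{cases}
\end{equation}
This holds both for $\omega$ and for the unmodified weights $\gamma$.

\emph{Lower bound.} By Theorem \ref{thm:KQ}, the free energy from $\bc_1$ to $\bc_2$ with weights $\gamma$ is $Tf+o_\PP(s)$. By \eqref{eq:cross}, the paths which visit $S\setminus S_0$ carry a vanishing fraction of this partition function. The other paths have the same weight under $\omega$. Hence $\log Z_n\ge X_n-o_\PP(s)$.

\emph{Upper bound.} We divide the paths into three classes. Those which avoid $S_0$ have total weight at most $Z_n^*$. By Lemma \ref{lem:wall}, this is less than $e^{X_n}$ with probability tending to one.

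Next consider the paths which visit $S_0$ and have $|x|>2R$ at time $t_1$ or $t_2$. By \eqref{eq:p2p} with $q=1/s$, w.o.p.\ we have $\log(Z_{\bo,u}Z_{w,\bn})\le(2n-T)f+2s\log^2n$ for all $u\in\cL_{t_1}$ and $w\in\cL_{t_2}$. By \eqref{eq:cross}, these paths have total weight at most $Cn^4\exp(2nf+2s\log^2n-csn^{\delta/2})$. This is again less than $e^{X_n}$ with probability tending to one.

By \eqref{eq:cross}, the remaining paths have total weight at most
\[
Cn^4e^{Tf+o(s)}\max_{u\in\cL_{t_1},\,|x(u)|\le2R}Z_{\bo,u}\ \max_{w\in\cL_{t_2},\,|x(w)|\le2R}Z_{w,\bn}.
\]
Both maxima involve only log--Gamma weights. Apply Lemma \ref{lem:cont} to the first, and its image under $v\mapsto\bn-v$ to the second. The reflection changes which endpoint weight is omitted, and w.o.p.\ this costs a factor of at most $4$. The display is therefore $\exp(X_n+o_\PP(s))$, and the convergence follows.

If another normalization converged to $\TW$, then by convergence of types $\chi_1+\chi_2$ would have the law of $\sqrt2\chi_1$ plus a constant. Iterating this identity and using the central limit theorem would make $\TW$ Gaussian, which it is not.
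\end{proof}

\subsection{Disorder with finitely many moments}
We now work under the hypotheses of Theorem \ref{thm:TW}. Thus $p<9$, or $p<10$ and $\E\xi^3=0$. As in \cite{DZ16}, we start by truncating.

Choose $\kappa\in(0,1/p)$ with $(1-\kappa)p>6$, and let $y_n=\beta^{\kappa-1}$. Put $\bar\xi_v=\xi_v$ if $|\xi_v|\le y_n$. Otherwise, sample $\bar\xi_v$ independently from the law of $\xi$ conditioned on $|\xi|\le y_n$. Then $(\bar\xi_v)$ is independent of $(\xi_v\mathbf 1\{|\xi_v|>y_n\})$. Let $\bar\phi$ be the moment generating function of $\bar\xi$.

For $0\le k\le p-2$ we have $\beta^k\E[|\xi|^k;|\xi|>y_n]\le Cy_n^{1-p}=o(\beta^{p-2})$. Taylor's formula, with remainder of order $\lfloor p\rfloor-1\in(p-2,p-1]$, then gives
\[
\bar\phi(j\beta)=\phi(j\beta)+o(\beta^{p-2}),\qquad j=1,2 .
\]
Since $df/d\theta=O(\theta^{-2})$, the quantity $f$ is a Lipschitz function of $1/(\theta-2)=\phi(2\beta)/\phi(\beta)^2-1$ near zero. So replacing $\phi$ by $\bar\phi$ in the definitions of $\theta$ and $a_n$ changes $a_n$ by $o(n\beta^{p-2})=o(s)$. We make this replacement. The same reasoning applies to the moment generating function of $\xi$ when it exists.

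Put $\omega_v=e^{\beta\bar\xi_v}/\bar\phi(\beta)$. Then
\[
\omega_v-1=\beta\bar\xi_v+O\big(\beta^2(1+\bar\xi_v^2)\big),\qquad
|\omega_v-1|\le C\beta(1+|\bar\xi_v|)\le C\beta^\kappa .
\]
So \eqref{eq:weak} holds. As $\E|\xi|^5<\infty$, we also get $\E(\omega-1)^3=\beta^3\E\xi^3+O(\beta^4)$ and $\E(\omega-1)^4=O(\beta^4)$. The log--Gamma weights satisfy $\E(\gamma-1)^2=1/(\theta-2)=\E(\omega-1)^2$ and $\E(\gamma-1)^3=4/((\theta-2)(\theta-3))=O(\beta^4)$. Hence, in Lemma \ref{lem:lind} with $\omega'=\gamma$ and $K=3$, there is $\varepsilon>0$ such that
\begin{equation}\label{eq:D}
D_2=0,\qquad D_3+D_4\le C\beta^{p-6+\varepsilon}=C\beta^\varepsilon s/N .
\end{equation}

We record the discarded values through
\[
V_v=2\beta\xi_v\mathbf 1\{\xi_v>y_n\},\quad
V^-_v=2\beta|\xi_v|\mathbf 1\{\xi_v<-y_n\},\quad
V'_v=2\log n\,\mathbf 1\{\beta\xi_v>3\log n\}.
\]
These are independent of $\omega$, and we take $\gamma$ independent of them as well. We have $V'-V^-\le\beta(\xi-\bar\xi)\le V$. By Jensen's inequality,
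\[
\log Z_n[V'-V^-]\ge\log Z_n[V']-\sum_{v\ne\bo}\Q_n[V'](v)V_v^- .
\]
Conditionally on $(\omega,V')$, the last sum has mean at most $4n\E V_v^-\le Cn\beta y_n^{2-p}=o(s)$. Consequently,
\begin{equation}\label{eq:sandwich}
\log Z_n[V']-o_\PP(s)\le\log Z_n^\beta-2n\log\bar\phi(\beta)\le\log Z_n[V].
\end{equation}

We first show that $V$ has a negligible effect on the partition function $Z_n'$ of the weights $\gamma$.

\begin{lemma}\label{lem:insert}
If $\E\xi_+^p<\infty$, then $\log Z'_n[V]-\log Z'_n=o_\PP(s)$.
\end{lemma}
\begin{proof}
Fix $\lambda\ge1$, and set $V=0$ at the origin and on the boundary. In $\hZ(\bn)$, insert the factors $e^{\lambda V_v}$ one antidiagonal at a time, from $t=2n$ down to $t=1$. Call the result $\hZ[\lambda V](\bn)$.

Just before step $t$, the marginal $\mu$ on $I_t$ has the form in Proposition \ref{prop:loc}, and it is independent of $(V_v)_{v\in I_t}$. The step increases the free energy by at most $\sum_{v\in I_t:V_v>0}\log(1+\mu_ve^{\lambda V_v})$. For a deterministic $y\ge0$,
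\[
\E\sum_{v\in I_t}\log(1+\mu_ve^y)\le
\begin{cases}
\beta^{-1}&\text{if }y\le\log(1/\beta),\\
C\beta^{-2}y^4&\text{if }y>\log(1/\beta).
\end{cases}
\]
The first case follows from $\log(1+z)\le z$. In the second, the vertices with $\mu_v<e^{-y}n^{-2}$ contribute at most $1$ in total. Every other vertex contributes at most $y+1$, and we count these by Proposition \ref{prop:loc} with $r=y+2\log n\le Cy$.

The expected increase at each step is therefore at most
\[
\beta^{-1}\PP(\xi>y_n)+C\beta^{-2}\,\E\big[(\lambda V_v)^4;\lambda V_v>\log(1/\beta)\big]
\le C\beta^{p-1-\kappa p}+C_\lambda\beta^{p-2}(\log n)^{4-p},
\]
which is $o(\beta^{p-2})$. Summing over $t$ gives $\log(\hZ[\lambda V](\bn)/\hZ(\bn))=o_\PP(s)$.

To return to the point-to-point polymer, we use the convexity of $\lambda\mapsto\log Z'_n[\lambda V]$. Together with \eqref{eq:dom}, it gives
\[
0\le\log\frac{Z'_n[V]}{Z'_n}\le\frac1\lambda\log\frac{Z'_n[\lambda V]}{Z'_n}
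\le\frac1\lambda\log\frac{\hZ[\lambda V](\bn)}{\hZ(\bn)}+\frac1\lambda\log\frac{\hZ(\bn)}{\hZ(\bo)Z'_n}.
\]
The last logarithm does not depend on $\lambda$, and it is $O_\PP(s)$ by \eqref{eq:stat} and Theorem \ref{thm:KQ}. Let $n\to\infty$ and then $\lambda\to\infty$.
\end{proof}

To transfer this to $\omega$, we need an overlap bound in the presence of $V$. Let $\mathcal V_n$ be the set of functions $V\ge0$ with $V_{\bn}=0$ such that
\begin{equation}\label{eq:good}
\sum_{i=1}^J\big(V_{v_i}+2\log^2n\big)\le9N+\frac{\cE(\bv)}4
\end{equation}
for every chain with $V_{v_1},\dots,V_{v_J}>0$. Clearly $0\in\mathcal V_n$.

\begin{lemma}\label{lem:imp}
If $V\in\mathcal V_n$, then for any weights in $\cG$ we have $\sum_{v\ne\bo}\Q_n[V](v)^3\le Nn^{2\delta}$, with $\delta$ as in Section \ref{s:marg}. If $\E\xi_+^p<\infty$, then $\PP(V\in\mathcal V_n)\to1$.
\end{lemma}
\begin{proof}
Expanding $e^{V_v}=1+(e^{V_v}-1)$ along each path gives
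\[
Z_n[V]=\sum_{\bv}\prod_{i=1}^J(e^{V_{v_i}}-1)\prod_{i=1}^{J+1}Z_{v_{i-1},v_i}.
\]
Let $\nu$ be the probability measure on chains proportional to the summand. Then $\Q_n[V]$ is the mixture under $\nu$ of the concatenations of the measures $\Q_{v_{i-1},v_i}$. We apply \eqref{eq:overlap} to the pieces with slope in $[-1/2,1/2]$. Any other piece contributes at most its duration, and these durations add up to at most $4\cE(\bv)$. By convexity,
\[
\sum_{v\ne\bo}\Q_n[V](v)^3\le C(\log n)^6\big(n/L+\nu[J+\cE]\big).
\]
There are at most $(n+1)^{2J}$ chains with a given $J$. By $Z_n[V]\ge Z_n$, \eqref{eq:chain} and \eqref{eq:good},
\[
\nu\big[e^{J+\cE/4}\big]\le e^{C(n/L)\log^2n+9N}\sum_{J\ge0}(n+1)^{2J}e^{J-J\log^2n}\le e^{C(n/L)\log^2n}.
\]
Jensen's inequality and $n/L\le2Nn^\delta$ prove the first claim.

The second claim is a first moment count, of the kind used for entropy-controlled last passage percolation \cite{BT19}. Write $(1-\kappa)p=6+2\epsilon$. For integers $k\ge0$,
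\[
g_k:=\PP(V_v>k)\le C\beta^{6+2\epsilon}(1+k)^{-6}.
\]
In particular, $V_{\bn}=0$ with probability tending to one. Call $\sum_i|x(v_i-v_{i-1})|$ the displacement of a chain. Let $J_k(D)$ be the largest $J$ over chains with displacement at most $D$ and $V_{v_1},\dots,V_{v_J}>k$. Deleting points does not increase the displacement. Counting the times and the spatial increments, we get
\[
\PP(J_k(D)\ge j)\le g_k^j\binom{2n}j2^j\binom{\lfloor D\rfloor+j}j\le\Big(\frac{30g_kn(D+j)}{j^2}\Big)^j .
\]
Hence $\E J_k(D)\le C(\sqrt{g_knD}+g_kn)$. For $D\ge n\beta^2$, this gives $\E\sum_kJ_k(D)\le C\beta^{2+\epsilon}D$. By Markov's inequality, with probability tending to one,
\[
3\log^2n\sum_{k\ge0}J_k(D)\le\beta^2D\qquad\text{for all }D=2^jn\beta^2\le4n,\ j\ge0 .
\]
The left side bounds the sum in \eqref{eq:good} for every chain with displacement at most $D$. So for a chain with displacement $D'\le 2n$, that sum is at most $\beta^2(2D'+n\beta^2)\le9N+D'^2/(8n)$. By the Cauchy--Schwarz inequality, $\cE(\bv)\ge D'^2/(2n)$, and \eqref{eq:good} follows.
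\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TW}]
Apply Lemma \ref{lem:lind} with $\omega'=\gamma$ and $K=3$. By Lemmas \ref{lem:G} and \ref{lem:imp} and \eqref{eq:D}, the error is at most $C/n+C\beta^\varepsilon n^{2\delta}$, uniformly over $V\in\mathcal V_n$. This tends to zero for small $\delta$. Taking $V=0$ and using Theorem \ref{thm:KQ}, we obtain
\begin{equation}\label{eq:trunc}
\frac{\log Z_n-2nf}{(4\sigma^4N)^{1/3}}\xrightarrow{d}\TW .
\end{equation}

\emph{Part (i).} Condition on the random function $V$, which lies in $\mathcal V_n$ with probability tending to one. The same comparison and Lemma \ref{lem:insert} show that \eqref{eq:trunc} also holds for $Z_n[V]$. Since $Z_n[V']\ge Z_n$, the claim follows from \eqref{eq:sandwich}.

\emph{Part (ii).} Choose $q'$ with $\max(q,6)<q'<p$. Then $\PP(V'_v>0)\ge\beta^{q'}$ for infinitely many $n$. Otherwise we would have $\PP(\xi>y)\le y^{-q'+o(1)}$, and $\E\xi_+^q$ would be finite. We restrict to these $n$. By \eqref{eq:sandwich} and \eqref{eq:trunc}, it suffices to prove that $s^{-1}\log(Z_n[V']/Z_n)\to\infty$ in probability.

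Take $\delta<\alpha\min(1,p-q')$, and condition on weights $\omega$ in $\cG$. Let $J=\lfloor(2n-1)/L\rfloor$. Let $\nu$ be the law under $\Q_n$ of the chain formed by the positions of the path at times $L,2L,\dots,JL$. Then
\begin{equation}\label{eq:ratio}
\frac{Z_n[V']}{Z_n}=\nu\Big[\prod_{i=1}^{J+1}\frac{Z_{v_{i-1},v_i}[V']}{Z_{v_{i-1},v_i}}\Big],
\end{equation}
and every factor is at least one. There are at most $(n+1)^J$ such chains. By \eqref{eq:chain}, for a large constant $C'$ those with $\cE\le C'J\log^2n$ have $\nu$-mass at least $1/2$. Fix one of them.

A piece of duration $L$ with slope outside $[-1/2,1/2]$ costs at least $L/4$. So at least $J/2$ of the first $J$ pieces have slope in $[-1/2,1/2]$. Consider such a piece, and an antidiagonal at time distance at least $L/4$ from both of its ends. On this antidiagonal, the vertices with $\Q_{v_{i-1},v_i}(v)<1/n$ have total mass at most $(L+1)/n\le1/2$. By Proposition \ref{prop:marg}, at least $\sqrt L/(4\log^2n)$ vertices have mass at least $1/n$. So the piece contains at least $M=\lfloor L^{3/2}/(12\log^2n)\rfloor$ such vertices.

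If $V'_v>0$ at one of them, the corresponding factor in \eqref{eq:ratio} is at least $n^2/n\ge e$. These events are independent for different pieces. As $\beta^{q'}M\le1$, each has probability at least $\beta^{q'}M/2$. Put
\[
k_n=J\beta^{q'}M/8\ \ge\ n^{1-\delta}\beta^{q'-2}=s\,\beta^{q'-p}n^{-\delta},
\]
so that $k_n/s\to\infty$. By Chebyshev's inequality, at least $k_n$ of the events occur with probability $1-o(1)$, uniformly over the chain. By Markov's inequality, with probability $1-o(1)$ this happens for a set of chains of $\nu$-mass at least $1/4$. Then \eqref{eq:ratio} is at least $e^{k_n}/4$, which completes the proof.
\end{proof}

\end{document}
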